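# Opacity Enforcement When the Supervisor Is Unknown but Its Purpose Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Ma, Giua and Yin recently studied current-state opacity of finite automata against an intruder that overhears control decisions but knows neither the policy nor the event sets of the supervisor. That intruder accepts any supervisor as an explanation of what it sees, including one that would give the secret away. We ask what happens if it also knows that the supervisor was built to enforce opacity. Discarding such explanations, and repeating the argument, gives a hierarchy of *level-$k$* opacity notions whose first level is the original one. We prove that the limit of the hierarchy is the largest class of supervisors that can be published without compromising any of its members. We then show that the two decision-issuance mechanisms of the model behave very differently. Under decision-triggered issuance, we give a sound and complete synthesis algorithm for every level, including the limit. It assumes no inclusion between the event sets of the supervisor and the intruder, and it runs in doubly exponential time even when $k$ is written in binary. Under observation-triggered issuance, supervisor existence is TOWER-complete when $k$ is part of the input and undecidable at the limit, even if the actual supervisor senses one event and controls none.

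*Index Terms:* Discrete-event systems, supervisory control, opacity, partial observation, decidability.

## I. Introduction

### A. Motivations

A system is opaque if every secret behavior has an alibi, that is, a non-secret behavior that looks the same to an intruder [2]. For a controlled system, which alibis are believable depends on what the intruder knows about the supervisor. In the *a priori unknown* setting of Cui, Ma, Giua and Yin [1], the intruder overhears the control decisions, but the policy and the sensors behind them are undisclosed. An alibi then consists of a non-secret string and a hypothetical supervisor that would have issued the same decisions along it.

Nothing is required of this hypothetical supervisor. On some other string it may reveal the secret outright. An intruder that knows why a supervisor was installed will reject such an alibi, and Example 1 shows that this can defeat every solution of the problem posed in [1]. The designer may respond by relying only on alibis whose supervisors are opaque. The intruder can anticipate that as well, and so on. This paper asks where the reasoning ends, and whether one can synthesize a supervisor that withstands all of it.

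### B. Status and Challenges in Modeling the Intruder's Knowledge

Let $\Sigma_o$ and $\Sigma_c$ be the events that the supervisor senses and controls, and let $\Sigma_a$ be those that the intruder sees. Three lines of work are relevant.

**Unknown Supervisors.** Tong et al. [3] treat an intruder that is unaware of control, and [1] lets the intruder overhear decisions. Both allow $\Sigma_o$ and $\Sigma_a$ to be incomparable. In both, the set of alibis is fixed before synthesis and does not reflect the design objective.

**Known Supervisors.** When the policy is public, removing behaviors also removes alibis, so opacity becomes a fixed-point problem [4]. Dubreil, Darondeau and Marchand [5] compute the fixed point for $\Sigma_a,\Sigma_c\subseteq\Sigma_o$, although the natural iteration need not terminate; see also [6]. The case $\Sigma_a=\Sigma_o$ is solved in [7], and in [8] for nondeterministic supervisors whose decisions are not overheard. The survey [2] lists the incomparable case as open, and we do not address it here.

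**Known Objectives.** In data publishing, an adversary can gain from knowing how a privacy mechanism was selected [9], [10]. In game theory, the repeated elimination of implausible strategies is known as rationalizability [11], [12]. Our definitions borrow these two ideas. To our knowledge, they have not been studied for unknown supervisors. The difficulty is that the alibis again depend on the solutions of the problem being solved, which is the circularity that the setting of [1] avoids.

### C. Our Results and Contributions

We keep the model of [1], in which the intruder does not know $\Sigma_o$. A supervisor is level-$(k+1)$ opaque if it is opaque against an intruder that believes only in level-$k$ opaque supervisors. Our results are as follows.

- The hierarchy can be strict at every level, already for a five-state plant under decision-triggered issuance. Under either mechanism, its limit is the largest class of supervisors that stay opaque after the class is announced (Theorem 1).
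- Under decision-triggered issuance, synthesis takes doubly exponential time at every level, with no inclusion assumed among $\Sigma_o$, $\Sigma_c$ and $\Sigma_a$ (Theorem 2). At the limit, our bound on the number of information states is the one given in [1] for level one.
- Under observation-triggered issuance, supervisor existence is TOWER-complete when the level is part of the input, and $\Pi^0_1$-complete at the limit (Theorem 3).

Thus decidability depends on whether an unchanged decision is retransmitted. If it is not, every alibi can be attributed to a supervisor that senses all events. The limit is then a fixed point of the kind studied in [5], and we compute it and the finite levels by one construction. If it is, the timing of decisions can show that the supervisor is blind to some events. Alibis then form chains that alternate between two incomparable views. Such chains can carry computations, as they do in the model checking of knowledge [13].

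### D. Organization

Section II fixes the model, and Section III defines the hierarchy. Sections IV and V give the estimator and the synthesis algorithm for decision-triggered issuance. Section VI treats observation-triggered issuance, and Section VII concludes. Two proofs are in the Appendix.

## II. Preliminaries

### A. System Model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. We abbreviate $\delta(x_0,s)$ to $\delta(s)$ and write $\Lambda(x)$ for the events defined at $x$. A set $X_S\subseteq X$ is given, and a string $s$ is *secret* if $\delta(s)\in X_S$. The intruder sees the events of $\Sigma_a$ through the natural projection $P_a$. Events of $\Sigma_{ua}=\Sigma\setminus\Sigma_a$ are *hidden*.

### B. Supervisors

Fix a set $\bar\Sigma_c$ with $\Sigma_c\subseteq\bar\Sigma_c\subseteq\Sigma$, consisting of the events that the intruder regards as possibly controllable. The model of [1] is $\bar\Sigma_c=\Sigma$, while $\bar\Sigma_c=\Sigma_c$ means that the actuators are public. Put
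$$\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\},\qquad \bar\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\bar\Sigma_c\subseteq\gamma\}.$$

A *supervisor* consists of a sensor set $\Sigma_o^S\subseteq\Sigma$ and a map $S:(\Sigma_o^S)^*\to\bar\Gamma$. The set of all supervisors is $\mathbb S$. A supervisor is *implementable* if $\Sigma_o^S=\Sigma_o$ and its values lie in $\Gamma$.

Let $S[s]$ be the value of $S$ on the projection of $s$ to $\Sigma_o^S$. The closed-loop language $\mathcal L(S/G)$ consists of the strings of $\mathcal L(G)$ in which every prefix $s\sigma$ satisfies $\sigma\in S[s]$.

### C. Information-Flows

Following [1], the *flow* of a closed-loop string is defined by
$$\mathbb P_S(\epsilon)=(\epsilon,S[\epsilon]),\qquad \mathbb P_S(s\sigma)=\mathbb P_S(s)\,(P_a(\sigma),g).$$
Here $g=S[s\sigma]$ if a decision is issued, and $g=\epsilon$ otherwise. The pair $(\epsilon,\epsilon)$ is read as the empty string. A decision is issued

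- under the *observation-triggered* mechanism, iff $\sigma\in\Sigma_o^S$;
- under the *decision-triggered* mechanism, iff $S[s\sigma]\ne S[s]$.

The *flows of $S$* are those of the strings in $\mathcal L(S/G)$. A flow of some supervisor is called *feasible*. Under both mechanisms, the decision in force is the last one in the flow.

## III. Opacity with a Known Objective

We make three assumptions on the intruder.

- **A1:** It knows $G$, $X_S$, $\bar\Sigma_c$ and the issuance mechanism, and it sees the flow.
- **A2:** It is told neither the policy nor the sensor set of the supervisor.
- **A3:** It knows that the supervisor was designed to enforce opacity.

Remark 1 discusses an intruder that does not know the mechanism. The next two definitions make A3 precise.

**Definition 1 (Estimate Relative to a Class).** For $\mathcal C\subseteq\mathbb S$, let
$$\mathcal E_{\mathcal C}(\alpha)=\{\delta(s): S\in\mathcal C,\ s\in\mathcal L(S/G),\ \mathbb P_S(s)=\alpha\}.$$
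The class $\mathcal C$ *covers* $\alpha$ if $\mathcal E_{\mathcal C}(\alpha)\not\subseteq X_S$. A supervisor $S$ covers $\alpha$ if $\{S\}$ does. We write $\Phi(\mathcal C)$ for the set of supervisors all of whose flows are covered by $\mathcal C$.

**Definition 2 (Level-$k$ Opacity).** Let
$$\mathbb S_0=\mathbb S,\qquad \mathbb S_{k+1}=\Phi(\mathbb S_k),\qquad \mathbb S_\infty=\bigcap_{k\in\mathbb N}\mathbb S_k.$$
The members of $\mathbb S_k$ are *level-$k$ opaque*. We write $\mathcal E_k$ for $\mathcal E_{\mathbb S_k}$.

Since $\Phi$ is monotone, the classes $\mathbb S_k$ decrease. For $\bar\Sigma_c=\Sigma$, the set $\mathcal E_0(\alpha)$ is the controlled state estimate of [1, Def. 2], and level-1 opacity is [1, Def. 3].

**Problem 1 (Level-$k$ Opacity Enforcement).** Given $G$, $X_S$, $\Sigma_a$, $\Sigma_o$, $\Sigma_c$, $\bar\Sigma_c$ and $k\in\{1,2,\dots\}\cup\{\infty\}$, decide whether $\mathbb S_k$ contains an implementable supervisor, and construct one if it does.

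As in [1], nonblockingness is not required. We will often use the fact that a supervisor may supply its own alibis.

**Lemma 1.** For finite $k$, we have $S\in\mathbb S_{k+1}$ iff $\mathbb S_k\cup\{S\}$ covers the flow of every secret string of $\mathcal L(S/G)$.

*Proof.* Necessity is clear. Conversely, $S$ covers the flows of its non-secret strings, so $\mathbb S_k\cup\{S\}$ covers all flows of $S$. If $S\in\mathbb S_j$ with $j\le k$, then $\mathbb S_k\cup\{S\}\subseteq\mathbb S_j$, whence $S\in\mathbb S_{j+1}$. Induction from $j=0$ gives the claim. ∎

In the examples, $\bar\Sigma_c=\Sigma$ and secret states are boxed.

**Example 1 (Knowing the Objective Breaks Opacity).** Consider the plant
$$0\xrightarrow{u_1}1\xrightarrow{a}\boxed{2},\qquad 0\xrightarrow{u_2}3\xrightarrow{c}4\xrightarrow{a}5,\qquad 4\xrightarrow{b}\boxed{6}$$
with $\Sigma_a=\{a,b\}$, $\Sigma_o=\{u_1\}$ and $\Sigma_c=\{c\}$, under either mechanism. Let $S$ disable $c$ until it senses $u_1$. Its only secret string is $u_1a$, with flow $(\epsilon,\Sigma\setminus\{c\})(\epsilon,\Sigma)(a,\epsilon)$. Let $S'$ have sensor set $\{u_1,u_2\}$ and disable $c$ until it senses either event. Then $S'$ covers this flow by $u_2ca$, so $S\in\mathbb S_1$.

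However, no implementable supervisor lies in $\mathbb S_2$. Each of them generates $u_1a$, with decisions that all enable $b$. A supervisor covering that flow must use $u_2ca$, and so it enables $b$ at state 4. It then generates $u_2cb$, whose flow has no cover. Hence it is not in $\mathbb S_1$.

**Example 2 (No Finite Level Suffices).** Consider the plant
$$0\xrightarrow{a}0,\qquad 0\xrightarrow{u}1\xrightarrow{a}2\xrightarrow{c}4,\qquad 1\xrightarrow{c}\boxed{3}$$
with $\Sigma_a=\{a,c\}$, $\Sigma_o=\{a,u\}$, $\Sigma_c=\{c\}$ and decision-triggered issuance. Let $S_n$ enable everything, except that it disables $c$ permanently after $a^iu$ with $i\ne n$. Its only secret string is $a^nuc$, with flow
$$\beta_n=(\epsilon,\Sigma)(a,\epsilon)^n(c,\epsilon).$$

The flow $\beta_0$ has no cover. For $n\ge1$, the supervisor $S_{n-1}$ covers $\beta_n$ by $a^{n-1}uac$. Every supervisor covering $\beta_n$ uses this string with the constant decision $\Sigma$, and therefore also has the flow $\beta_{n-1}$. By induction and Lemma 1, $\mathbb S_k$ covers $\beta_n$ iff $k<n$. Thus $S_n\in\mathbb S_n\setminus\mathbb S_{n+1}$ for every $n$.

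The limit has a meaning that does not refer to levels of reasoning.

**Definition 3 (Publishable Class).** A class $\mathcal C\subseteq\mathbb S$ is *publishable* if $\mathcal C\subseteq\Phi(\mathcal C)$.

A designer may announce that the installed supervisor belongs to a publishable class, and opacity holds whichever member is installed.

**Theorem 1.** Under either mechanism, $\mathbb S_\infty$ is the largest publishable class.

*Proof.* The proof is given in the Appendix. ∎

**Example 3 (Publishing a Class Rather Than a Supervisor).** In Example 1, replace $4\xrightarrow{b}6$ by $0\xrightarrow{c}7\xrightarrow{b}6$. Now $\{S,S'\}$ is publishable, so $S\in\mathbb S_\infty$. Yet no implementable supervisor is publishable on its own. To avoid $cb$ it must disable $c$ initially, so it cannot generate $u_2ca$, the only alibi for $u_1a$.

## IV. Information Structures under Decision-Triggered Issuance

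In this section the mechanism is decision-triggered. Example 2 shows that iterating $\Phi$ need not reach $\mathbb S_\infty$. We therefore construct the intruder's estimator directly.

### A. From Supervisors to Histories

A *history* is a sequence $h=\gamma_0\sigma_1\gamma_1\cdots\sigma_n\gamma_n$ with $\gamma_i\in\bar\Gamma$, $\sigma_i\in\gamma_{i-1}$ and $\sigma_1\cdots\sigma_n\in\mathcal L(G)$. Its final state and decision are $x(h)$ and $\gamma(h)$. Prefixes of histories are understood to end in a decision. For $e\in\Sigma_a\cup\{\epsilon\}$, put
$$o(\gamma,e,\gamma')=\begin{cases}(e,\gamma')&\text{if }\gamma'\ne\gamma,\\(e,\epsilon)&\text{if }\gamma'=\gamma.\end{cases}$$
The flow $\pi(h)$ is $(\epsilon,\gamma_0)$ followed by the symbols $o(\gamma_{i-1},P_a(\sigma_i),\gamma_i)$. A step is *silent* if its symbol is empty.

Let $H(S)$ be the set of histories produced by $S$. The flows of $S$ are exactly the $\pi(h)$ with $h\in H(S)$. The map $\pi$ does not depend on the sensor set, and this is the property of the mechanism that we need.

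A set $Z$ of histories is *viable* if it is prefix-closed and, for all $h\in Z$ and $\sigma\in\Lambda(x(h))\cap\gamma(h)$, some $h\sigma\gamma'$ lies in $Z$.

**Lemma 2.** If $Z$ is viable and $h\in Z$, then $h\in H(S)\subseteq Z$ for some $S\in\mathbb S$.

*Proof.* Take $\Sigma_o^S=\Sigma$. On the prefixes of the event string of $h$, use the decisions of $h$. On the other closed-loop strings, proceed by induction on length and choose a decision that keeps the history in $Z$. Define $S$ arbitrarily elsewhere. ∎

### B. The Estimator of the Intruder

The *depth* of a state $x$ after a flow $\alpha$ is
$$d_\alpha(x)=|\{j\in\mathbb N: x\in\mathcal E_j(\alpha)\}|\in\mathbb N\cup\{\infty\}.$$
Thus, for finite $j$, we have $x\in\mathcal E_j(\alpha)$ iff $d_\alpha(x)>j$.

Fix the level $k$. Let $K=\{0,1,\dots,k\}$ if $k$ is finite, and $K=\{0,\infty\}$ otherwise. A *profile* is a map $\rho:X\to K$. Let $\mathrm{ns}(\rho)$ be its maximum over the non-secret states, or $0$ if there are none. The profile $\rho_\alpha$ is obtained by rounding each value of $d_\alpha$ down to an element of $K$. Then
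$$S\in\mathbb S_k\iff \mathrm{ns}(\rho_\alpha)=k\ \text{ for every flow }\alpha\text{ of }S. \tag{1}$$
For finite $k$ this restates Definition 2. For $k=\infty$ it also uses that the sets $\mathcal E_j(\alpha)$ decrease within the finite set $X$.

**Example 4 (Depths and Profiles).** In Example 2, the depths of states $0,\dots,4$ after $(\epsilon,\Sigma)(a,\epsilon)^n$ are $(\infty,n+1,n,0,0)$. No finite automaton can track them. For $k=\infty$, however, they all round to $(\infty,0,0,0,0)$.

We now show that the rounded values can always be updated on their own. A *node* is a pair $(\rho,\gamma)\in K^X\times\bar\Gamma$, and $m_0$ is an additional root.

**Definition 4 (Edges).** Suppose that $o(\gamma,e,\gamma')$ is nonempty. There is an edge with this label from $(\rho,\gamma)$ to $(\rho',\gamma')$ if, for every $y$ with $\rho'(y)>0$, the plant has a path
$$x\xrightarrow{\sigma}y_0\xrightarrow{u_1}\cdots\xrightarrow{u_r}y_r=y\qquad(r\ge0) \tag{2}$$
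such that

- $\sigma\in\gamma$, $P_a(\sigma)=e$ and $u_1,\dots,u_r\in\gamma'\cap\Sigma_{ua}$;
- $\rho(x)\ge\rho'(y)$, and $\rho'(y_i)\ge\rho'(y)$ for all $i$.

There is an edge labeled $(\epsilon,\gamma')$ from $m_0$ to $(\rho',\gamma')$ if the same holds with $y_0=x_0$ and with $x$ and $\sigma$ omitted.

**Definition 5 (Credible and Complete Nodes).** A node $(\rho,\gamma)$ is *credible* if $\rho(x)\le1+\mathrm{ns}(\rho)$ for all $x$. It is *complete in* a set $N$ of nodes if, whenever $\rho(x)>0$, $\sigma\in\Lambda(x)\cap\gamma$ and $y=\delta(x,\sigma)$, one of the following holds:

- **(C1)** $\sigma\in\Sigma_{ua}$ and $\rho(y)\ge\rho(x)$;
- **(C2)** for some $(\rho',\gamma')\in N$ with $\rho'(y)\ge\rho(x)$, an edge labeled $o(\gamma,P_a(\sigma),\gamma')$ leads from $(\rho,\gamma)$ to $(\rho',\gamma')$.

Edges justify a value by the past, credibility by an alibi, and completeness by the future. Let $N^*$ be the largest set of credible nodes all of which are complete in it. It is computed by starting from all credible nodes and deleting incomplete ones until none remains.

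**Definition 6 (Level-$k$ Estimator).** The deterministic automaton $\mathfrak A_k$ has states $N^*\cup\{m_0\}$ and initial state $m_0$. On reading a symbol, it moves to the successor in $N^*$ under that label whose profile is pointwise greatest, provided such a successor exists. A state $(\rho,\gamma)$ is accepting if $\mathrm{ns}(\rho)=k$.

**Proposition 1.** After a feasible flow $\alpha$, the automaton $\mathfrak A_k$ is in the state $m_\alpha=(\rho_\alpha,\gamma_\alpha)$, where $\gamma_\alpha$ is the last decision in $\alpha$. Consequently, $S\in\mathbb S_k$ iff $\mathfrak A_k$ accepts every flow of $S$.

*Proof.* The proof is given in the Appendix. ∎

In particular, an automaton with at most $2^{|X|+|\bar\Sigma_c|}+1$ states describes the largest publishable class.

## V. Synthesis of Level-$k$ Opaque Supervisors

### A. Synthesis Algorithm

Proposition 1 turns Problem 1 into a safety game with partial observation. We solve it by the usual subset construction [14], [7], [1], stated for both mechanisms because Section VI also needs it.

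Fix a sensor set $\Sigma_o'$, a nonempty set $\Gamma'\subseteq\bar\Gamma$, and a deterministic finite automaton $\mathfrak F$ defined on all feasible flows. A *record* is a sequence $\gamma_0\sigma_1\gamma_1\cdots\sigma_n\gamma_n$ with $\sigma_i\in\Sigma_o'$ and $\gamma_i\in\Gamma'$. It is a record *of $S$* if $\gamma_i=S(\sigma_1\cdots\sigma_i)$ for all $i$. A string of $\mathcal L(G)$ is *consistent* with the record if its sensed events are $\sigma_1\cdots\sigma_n$ and each of its events is enabled by the decision then in force.

Each consistent string determines a triple $(x,q,\gamma)$, consisting of its plant state, the state of $\mathfrak F$ after its flow, and the current decision. The *information state* of the record is the set of these triples, which may be empty. It is *safe* if every $q$ in it is accepting.

Under either mechanism, the next triple is determined by the current triple, the event and the next decision. Hence appending $\sigma\gamma'$ to a record changes its information state $\imath$ to a set $\mathrm{Next}(\imath,\sigma,\gamma')$ that depends only on these arguments. To compute it, apply $(\sigma,\gamma')$ to each triple at which $\sigma$ is defined and enabled, and close the result under the events of $\gamma'\setminus\Sigma_o'$.

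Let $\mathbb W$ be the largest set of safe information states such that
$$(\forall\imath\in\mathbb W)(\forall\sigma\in\Sigma_o')(\exists\gamma'\in\Gamma')\,[\mathrm{Next}(\imath,\sigma,\gamma')\in\mathbb W]. \tag{3}$$

**Algorithm 1 (Decision-Triggered Synthesis).**

**Step 1: Estimator Construction.** Compute $N^*$ and $\mathfrak A_k$.

**Step 2: Expansion and Pruning.** Take $\mathfrak F=\mathfrak A_k$, $\Sigma_o'=\Sigma_o$ and $\Gamma'=\Gamma$. Generate the information states and discard the unsafe ones. Obtain $\mathbb W$ by repeatedly deleting states that violate (3).

**Step 3: Supervisor Extraction.** If no initial decision gives an information state in $\mathbb W$, report that there is no solution. Otherwise choose such a decision, and choose a witness $\gamma'$ in (3) for each pair $(\imath,\sigma)$. Return the resulting supervisor, whose memory is $\mathbb W$.

### B. Correctness of the Algorithm

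**Lemma 3.** Consider supervisors with sensor set $\Sigma_o'$ and decisions in $\Gamma'$, under either mechanism.

1. $\mathfrak F$ accepts all flows of $S$ iff the information states of all records of $S$ lie in $\mathbb W$.
2. If the information states of a record and of all its prefixes lie in $\mathbb W$, then it is a record of a supervisor all of whose flows are accepted.

*Proof.* The information states of the records of $S$ contain exactly the triples of the strings in $\mathcal L(S/G)$. So all flows of $S$ are accepted iff all these states are safe. In that case they form a set satisfying (3), with the decisions of $S$ as witnesses, and hence they lie in $\mathbb W$. This proves 1). For 2), follow the given record on its own observations, use (3) on all others, and apply 1). ∎

**Theorem 2.** Under decision-triggered issuance, Algorithm 1 is sound and complete for Problem 1, for every $k\in\{1,2,\dots\}\cup\{\infty\}$. The returned supervisor has at most
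$$2^{|X|\cdot|K|^{|X|}+|\Sigma_c|}$$
states, where $|K|=k+1$ for finite $k$ and $|K|=2$ for $k=\infty$. The running time is doubly exponential in the size of the input, with finite $k$ written in binary.

*Proof.* A returned supervisor is implementable and stays in $\mathbb W$. By Lemma 3 and Proposition 1 it lies in $\mathbb S_k$. Conversely, the same two results show that the initial information state of any implementable member of $\mathbb S_k$ lies in $\mathbb W$, whatever memory that member uses. So Step 3 succeeds whenever a solution exists.

There are $|K|^{|X|}2^{|\bar\Sigma_c|}$ nodes, and an edge is tested by at most $|X|$ reachability searches in $G$. By Proposition 1, an information state is determined by one decision in $\Gamma$ and a subset of $X\times K^X$, which gives the stated bound. All three steps take time polynomial in these numbers and in the size of $G$. Finally, $|K|^{|X|}=2^{|X|\log_2|K|}$ is singly exponential in the input size. ∎

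A given finite-state supervisor can be verified in singly exponential time, by searching its product with $G$ and $\mathfrak A_k$ for a rejected flow.

## VI. From Decision-Triggered to Observation-Triggered Issuance

In this section the mechanism is observation-triggered. An alibi can no longer be attributed to a supervisor that senses everything, since additional sensors would change the flow.

Recall that TOWER is the class of problems solvable in time bounded by a tower of exponentials whose height is an elementary function of the input size. Hardness for this class is under elementary reductions [16].

**Theorem 3.** Under observation-triggered issuance, the existence question in Problem 1 is

1. TOWER-complete when a finite $k$ is part of the input;
2. $\Pi^0_1$-complete, and hence undecidable, for $k=\infty$.

Both lower bounds hold for instances with $|\Sigma_o|=1$, $\Sigma_c=\emptyset$ and $\bar\Sigma_c=\Sigma$.

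Such an instance has only one implementable supervisor, so the lower bounds also apply to verification.

### A. Embedding a Game in the Alibis

For words $v=a_1\cdots a_n$ and $w=b_1\cdots b_n$, put $v\otimes w=a_1b_1\cdots a_nb_n$.

**Definition 7 (Word Game).** A word game consists of disjoint finite alphabets $A$ and $B$, a regular set $I\subseteq A^+$, and disjoint relations $D,T\subseteq\bigcup_{n\ge1}A^n\times B^n$ whose images under $\otimes$ are regular. The defender may move from $v$ to $w$ if $(v,w)\in D$. The attacker may move from $w$ to $v'$ if $(v',w)\in T$. Put $V_0=A^+$ and
$$V_{j+1}=\{v:\exists w\,[(v,w)\in D\ \wedge\ \forall v'\,((v',w)\in T\Rightarrow v'\in V_j)]\}. \tag{4}$$

Thus $V_j$ is the set of positions from which the defender can avoid being stuck for $j$ rounds. Given a word game, take new events $t$ and $c$, and set
$$\Sigma=\bar\Sigma_c=A\cup B\cup\{t,c\},\quad \Sigma_a=A\cup\{c\},\quad \Sigma_o=\{t\},\quad \Sigma_c=\emptyset.$$
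Let the word $p$ list all letters of $A$. Let $\mathcal L(G)$ be the prefix closure of the following strings.

| Type | String | Condition | Secret |
|---|---|---|---|
| (i) | $p\,(v\otimes t^{n})\,tc$ | $v\in I\cap A^n$ | yes |
| (ii) | $p\,(v\otimes w)\,tc$ | $(v,w)\in T$ | yes |
| (iii) | $p\,(v\otimes w)\,tc$ | $(v,w)\in D$ | no |
| (iv) | $p\,v\,tc$ | $v\in A^+$ | no |

Proper prefixes are non-secret. The four families are regular and pairwise disjoint, so $G$ and $X_S$ are obtained by a product construction. The only implementable supervisor, $S^\circ$, senses $t$ and always issues $\Sigma$.

**Proposition 2.** For every finite $k\ge1$, we have $S^\circ\in\mathbb S_k$ iff $I\subseteq V_k$.

*Proof.* Let $\hat p$ be $p$ with each letter $a$ replaced by $(a,\epsilon)$. For $v=a_1\cdots a_n\in A^+$, put
$$\alpha_v=(\epsilon,\Sigma)\ \hat p\ (a_1,\epsilon)(\epsilon,\Sigma)\cdots(a_n,\epsilon)(\epsilon,\Sigma)\ (\epsilon,\Sigma)(c,\epsilon).$$
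We prove by induction on $j\ge0$ that
$$\mathbb S_j\text{ covers }\alpha_v\iff v\in V_{j+1}. \tag{5}$$

Suppose that $S\in\mathbb S_j$ produces $\alpha_v$ along a non-secret string $s$. Then $P_a(s)=pvc$, so $s$ has type (iii) or (iv). After its first symbol, $\alpha_v$ contains $n+1\ge2$ symbols $(\epsilon,\Sigma)$, each caused by a hidden event. This excludes type (iv). Hence $s=p(v\otimes w)tc$ with $(v,w)\in D$.

This string has exactly $n+1$ occurrences of hidden events, so $S$ senses $t$ and every letter of $w$. It senses no event of $A\cup\{c\}$, because each of these appears in $\alpha_v$ without a decision. Moreover, $S$ issues $\Sigma$ on every prefix of $wt$. Therefore, whenever $(v',w)\in T$, it also generates $p(v'\otimes w)tc$, with flow $\alpha_{v'}$. If $j\ge1$, then $\mathbb S_{j-1}$ covers this flow, and $v'\in V_j$ by induction. If $j=0$, then $v'\in V_j$ trivially. Thus $v\in V_{j+1}$.

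Conversely, let $w$ witness $v\in V_{j+1}$ in (4). Let $S_w$ sense $B\cup\{t\}$, and let it issue $\Sigma$ on the prefixes of $wt$ and $\Sigma\setminus\{c\}$ elsewhere. It covers $\alpha_v$ by $p(v\otimes w)tc$. It remains to show that $S_w\in\mathbb S_j$, which is trivial for $j=0$.

Every secret string ends in $tc$, and the only observation ending in $t$ after which $S_w$ enables $c$ is $wt$. So the secret strings of $S_w$ are the strings $p(v'\otimes w)tc$ with $(v',w)\in T$. Their flows are $\alpha_{v'}$ with $v'\in V_j$. For $j\ge1$, these are covered by $\mathbb S_{j-1}$ by induction, and Lemma 1 gives $S_w\in\mathbb S_j$. This proves (5).

Under $S^\circ$, a string of type (ii) has the same flow as the string of type (iv) with the same $v$, so $S^\circ$ covers that flow itself. The strings of type (i) have the flows $\alpha_v$ with $v\in I$. By Definition 2 and Lemma 1, $S^\circ\in\mathbb S_k$ iff $\mathbb S_{k-1}$ covers all of these. By (5), this is equivalent to $I\subseteq V_k$. ∎

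### B. Proof of Theorem 3

**Lower bound for $k=\infty$.** Take a deterministic Turing machine with a one-way infinite tape, whose head moves at every step and never leaves the left end. Write configurations on finitely many cells as words over an alphabet $A$, with the control state attached to the scanned cell. Let $B$ be a disjoint copy of $A$, and let $\tilde v$ be the copy of $v$. Define the game as follows.

- $I$ consists of the initial configurations on blank tapes of all positive lengths.
- $D$ consists of the pairs $(v,\tilde v)$ with $v$ a non-halting configuration.
- $T$ consists of the pairs $(v',\tilde v)$ such that $v$ yields $v'$ in one step within the same cells.

The three sets are regular, and $D\cap T=\emptyset$ because the head moves. By (4), a configuration $v$ lies outside $V_j$ iff the machine halts from $v$ in fewer than $j$ steps within $|v|$ cells. By Proposition 2, $S^\circ\in\mathbb S_\infty$ iff the machine does not halt on the blank tape.

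**Lower bound for finite $k$.** We use the following classical result: it is TOWER-hard to decide whether a first-order sentence with order and letter predicates holds in all nonempty finite words. It is due to Stockmeyer [15]; see [16] for the TOWER formulation in terms of star-free expressions, which translate directly into such sentences. After adding dummy quantifiers, write the sentence as
$$\varphi=\exists z_1\forall z_2\cdots\exists z_{2r-1}\forall z_{2r}\ \psi$$
with $\psi$ quantifier-free.

For $0\le i\le2r+1$, a *position of stage $i$* is a nonempty word in which every letter is tagged with $i$ and each of $z_1,\dots,z_{\min(i,2r)}$ is attached to exactly one letter. Letters with even tags form $A$, and those with odd tags form $B$. Let $I$ consist of the positions of stage $0$. A move from stage $i<2r$ attaches $z_{i+1}$ to some letter and increments the tags. A move from stage $2r$ only increments the tags, and it is allowed iff $\psi$ holds. There is no move from stage $2r+1$.

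Since moves increase the stage, $D\cap T=\emptyset$. The alphabets and automata have exponential size, because $\psi$ can be evaluated from the relative order of the variables and the letters that carry them. By induction on $i$, a position of stage $2r-2i$ lies in $V_{i+1}$ iff it satisfies $\psi$ preceded by the last $2i$ quantifiers. By Proposition 2, $\varphi$ holds in all nonempty words iff $S^\circ\in\mathbb S_{r+1}$.

**Upper bound for finite $k$.** Let $F_j$ be the set of flows covered by $\mathbb S_j$, and let $F_{-1}$ contain all strings of flow symbols. Then $\mathbb S_j$ consists of the supervisors whose flows all lie in $F_{j-1}$.

Given a deterministic automaton for $F_{j-1}$, compute $\mathbb W$ for $\Gamma'=\bar\Gamma$ and for each $\Sigma_o'\subseteq\Sigma$. A nondeterministic automaton now guesses one sensor set $\Sigma_o'$, and then, step by step, a record and a string consistent with it. It stores the plant state and the information state, requires the latter to stay in $\mathbb W$, and checks that the resulting flow is its input. It accepts at non-secret plant states. By Lemma 3, it accepts exactly $F_j$.

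After determinization, each level costs at most two exponentials. Applying Lemma 3 once more, to $F_{k-1}$, $\Sigma_o$ and $\Gamma$, solves Problem 1 in time bounded by a tower of height $O(k)$ over the input size.

**Upper bound for $k=\infty$.** The proof of Theorem 1 shows that the classes $\mathbb S_k$ are closed in the compact space $\mathbb S$. The implementable supervisors also form a closed set. Hence $\mathbb S_\infty$ contains an implementable supervisor iff every $\mathbb S_k$ with finite $k$ does. Each of these conditions is decidable, uniformly in $k$, so the problem is in $\Pi^0_1$. ∎

**Remark 1 (Suppressing Repeated Decisions).** Erasing repeated decisions maps the observation-triggered flow of a string to its decision-triggered flow, and this map does not depend on the supervisor. By induction on $k$, a supervisor that is level-$k$ opaque under observation-triggered issuance is therefore also level-$k$ opaque under decision-triggered issuance.

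Suppose now that the intruder does not know the mechanism, so that each member of $\mathbb S$ carries its own. The erasing map fixes decision-triggered flows. The same induction then shows that the additional candidates do not raise the level of any decision-triggered supervisor, and by monotonicity they do not lower it. So Theorem 2 is unchanged. The lower bounds of Theorem 3 also remain, since the flows $\alpha_v$ contain repeated decisions and only observation-triggered supervisors produce them.

**Remark 2 (The Role of Undisclosed Sensors).** Assumption A2 is needed in Section IV. If $\mathbb S$ is restricted to supervisors with sensor set $\Sigma_o$, then verifying level-$\infty$ opacity is undecidable under decision-triggered issuance as well.

To see this, delete type (iv) from the plant, and take $\Sigma_o=B\cup\{t\}$ and $\Sigma_c=\{c\}$. Let $S^\circ$ enable everything until it senses a letter of $B$, and disable $c$ from then on. Its secret strings are those of type (i). Erase the repeated decisions from $\alpha_v$. A supervisor covering the resulting flow must use a string of type (iii) and choose $\Sigma$ on all prefixes of $wt$, and its sensor set is now known in advance. The rest of the proof of (5) applies unchanged, and again $S^\circ\in\mathbb S_k$ iff $I\subseteq V_k$.

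## VII. Conclusion

We studied opacity against an intruder that does not know the supervisor's policy or sensors but knows its purpose. The supervisors that withstand every depth of this reasoning form the largest publishable class. Under decision-triggered issuance, this class has a finite description, and an implementable member can be synthesized whenever one exists, even for incomparable observations. Under observation-triggered issuance, the existence question is undecidable. Nonblocking requirements, and the observation-triggered problem under inclusions between $\Sigma_o$ and $\Sigma_a$, are left for future work.

## Appendix

**Proof of Proposition 1**

A *run* is a path of edges that starts at $m_0$ and otherwise stays in $N^*$. We prove two claims.

*Claim 1. For every feasible flow $\alpha$, the root followed by the nodes $m_\beta$, for the nonempty prefixes $\beta$ of $\alpha$, is a run labeled $\alpha$.*

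Given $\ell\in K\setminus\{0\}$ and finitely many flows, there is a finite $j$ such that
$$\rho_\beta(z)\ge\ell\iff z\in\mathcal E_j(\beta) \tag{6}$$
for each of these flows $\beta$ and every state $z$. For finite $k$, take $j=\ell-1$. For $k=\infty$, take $j$ at least as large as every finite depth that occurs after these flows.

*Edges.* Let $\alpha'$ be a feasible extension of a feasible flow $\alpha$ by one symbol, and let $\ell=\rho_{\alpha'}(y)>0$. Choose $j$ as in (6) for $\alpha$ and $\alpha'$. Some member of $\mathbb S_j$ has a history with flow $\alpha'$ that ends in $y$. Its last non-silent step and the silent steps after it form a path (2), with $x\in\mathcal E_j(\alpha)$ and all $y_i\in\mathcal E_j(\alpha')$. By (6), this path satisfies Definition 4. So there is an edge from $m_\alpha$ to $m_{\alpha'}$ with the required label. For the edge leaving $m_0$, the same argument applies to a history all of whose steps are silent.

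*Credibility.* If $x\in\mathcal E_{j+1}(\alpha)$, then $\alpha$ is a flow of a member of $\Phi(\mathbb S_j)$, so $\mathcal E_j(\alpha)$ contains a non-secret state. Hence
$$d_\alpha(x)\le1+\max_{y\notin X_S}d_\alpha(y),$$
where an empty maximum is $0$. Rounding the depths down to $K$ preserves this inequality, so $m_\alpha$ is credible.

*Completeness.* Let $\ell=\rho_\alpha(x)>0$ and $\sigma\in\Lambda(x)\cap\gamma_\alpha$. Choose $j$ as in (6) for $\alpha$ and its feasible one-symbol extensions. Take $S\in\mathbb S_j$ and $h\in H(S)$ with $\pi(h)=\alpha$ and $x(h)=x$. Then $h'=h\sigma\gamma'$ lies in $H(S)$ for some $\gamma'$, so $\rho_{\pi(h')}(\delta(x,\sigma))\ge\ell$. If the new step is silent, (C1) holds. Otherwise (C2) holds with the node $m_{\pi(h')}$.

Thus the nodes $m_\alpha$, over all feasible $\alpha$, are credible and are complete in the set that they form. They therefore belong to $N^*$, which proves Claim 1.

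*Claim 2. If a run labeled $\alpha$ ends at $(\rho,\gamma)$, then $\rho\le\rho_\alpha$. If moreover $k=\infty$ and $\rho(y)=\infty$, then $y\in\mathcal E_\infty(\alpha)$.*

Let $j$ be finite. A run labeled $\pi(h)$ is said to *$j$-support* the history $h$ if, for every prefix $h'$ of $h$, the profile reached after $\pi(h')$ has a value greater than $j$ at $x(h')$. Note that the node reached after $\pi(h')$ carries the decision $\gamma(h')$. Let $Z_j$ be the set of histories that are $j$-supported by some run.

(a) *The set $Z_j$ is viable.* It is prefix-closed by definition. Let $h\in Z_j$ and $\sigma\in\Lambda(x(h))\cap\gamma(h)$. The last node of a run supporting $h$ is complete in $N^*$. In case (C1), the same run supports $h\sigma\gamma(h)$. In case (C2), the run extended by the given edge supports $h\sigma\gamma'$.

(b) *If a run ends at $(\rho,\gamma)$ and $\rho(y)>j$, then it $j$-supports a history ending in $y$.* We use induction on the length of the run. For a single edge, Definition 4 supplies the history $\gamma u_1\gamma\cdots u_r\gamma$. Otherwise, take the path (2) for $y$ and the last edge. The preceding profile exceeds $j$ at $x$, so the shorter run supports a history ending in $x$. Append $\sigma\gamma u_1\gamma\cdots u_r\gamma$ to this history.

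(c) *If $H(S)\subseteq Z_j$, then $S\in\mathbb S_j$.* This is trivial for $j=0$. Assume it for $j$, and let $h\in H(S)\subseteq Z_{j+1}$. A run that $(j+1)$-supports $h$ ends at a node $(\rho,\gamma)$ with $\rho(x(h))>j+1$. By credibility, $\rho(y)>j$ for some non-secret $y$. By (b), some $h'\in Z_j$ has flow $\pi(h)$ and ends in $y$. By (a) and Lemma 2, $h'\in H(S')\subseteq Z_j$ for some $S'$, and $S'\in\mathbb S_j$ by induction. So $\mathbb S_j$ covers every flow of $S$, that is, $S\in\mathbb S_{j+1}$.

Now let a run labeled $\alpha$ end at $(\rho,\gamma)$, and let $\rho(y)>j$. By (a), (b) and Lemma 2, some $S$ with $H(S)\subseteq Z_j$ reaches $y$ with flow $\alpha$. By (c), $y\in\mathcal E_j(\alpha)$. Hence $\rho\le d_\alpha$, and therefore $\rho\le\rho_\alpha$, since $\rho$ takes values in $K$. If $k=\infty$, then $Z_j$ does not depend on $j$, so the same $S$ lies in every $\mathbb S_j$. This proves Claim 2.

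Finally, let $\alpha'$ be a feasible one-symbol extension of $\alpha$. By Claim 1, $m_{\alpha'}$ is a successor of $m_\alpha$ in $N^*$ under that symbol. Any other such successor ends a run labeled $\alpha'$, so by Claim 2 its profile is at most $\rho_{\alpha'}$. Hence $\mathfrak A_k$ moves from $m_\alpha$ to $m_{\alpha'}$. The same argument applies at $m_0$. This proves the first assertion of the proposition, and the second follows from (1). ∎

**Proof of Theorem 1**

If $\mathcal C$ is publishable and $\mathcal C\subseteq\mathbb S_j$, then $\mathcal C\subseteq\Phi(\mathcal C)\subseteq\mathbb S_{j+1}$. So every publishable class is contained in $\mathbb S_\infty$. It remains to show that $\mathbb S_\infty$ covers every flow $\alpha$ of each of its members.

*Decision-triggered issuance.* Take $k=\infty$. By (1), $\rho_\alpha(y)=\infty$ for some non-secret $y$. Claims 1 and 2 above give $y\in\mathcal E_\infty(\alpha)$.

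*Observation-triggered issuance.* The set $\mathbb S$ is the finite disjoint union of the spaces $\bar\Gamma^{(\Sigma_o')^*}$ over $\Sigma_o'\subseteq\Sigma$. With the product topology on each of them, it is compact.

A string with flow $\beta$ under $S$ has fewer than $|\beta|$ occurrences of sensed events. So the set of such strings depends only on $\Sigma_o^S$ and on the values of $S$ on observations shorter than $|\beta|$. Consequently, the sets
$$U_\beta=\{S:\beta\text{ is a flow of }S\},\qquad C_\beta=\{S:S\text{ covers }\beta\}$$
are both open and closed. For any class $\mathcal C$, the complement of $\Phi(\mathcal C)$ is the union of the sets $U_\beta$ over the flows $\beta$ that $\mathcal C$ does not cover. Hence every $\mathbb S_j$ is closed.

Since $\alpha$ is a flow of a member of $\mathbb S_{j+1}$ for every finite $j$, the sets $C_\alpha\cap\mathbb S_j$ are nonempty. They are closed and decreasing, so by compactness $C_\alpha\cap\mathbb S_\infty\ne\emptyset$. ∎
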